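\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\To}{\Rightarrow}
\newcommand{\OBL}{\mathsf{O}}
\newcommand{\CON}{\mathsf{C}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\up}{\mathit{up}}
\newcommand{\down}{\mathit{down}}
\newcommand{\live}{\mathit{live}}
\newcommand{\PT}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\PS}{\ensuremath{\mathrm{PSPACE}}}

\title{The Cost of Avoiding Pragmatic Oddity:\break The Complexity of Nested Conjunctive Obligations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Avoiding Pragmatic Oddity}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Governatori, Colombo Tosatto and Rotolo block the Pragmatic Oddity in Defeasible Deontic Logic by accepting a conjunctive obligation only if each conjunct remains obligatory once the violations of the others are deleted from the theory. They state that the resulting extension can be computed in polynomial time. We show that this is false unless $\PT=\PS$: over theories whose extension is well defined, provability is \PS-complete, and it is already hard for acyclic, conflict-free theories with binary conjunctions. We replace the claim with two bounds. A theory of size $N$ whose conjunctive obligations nest to a finite depth $d$ can be evaluated in time $O(N^{d+1})$, and also in time $O(N^2+(w+1)2^wN)$, where the width $w$ counts the violations relevant at any one point of the theory. Neither the exponent $d+1$, for any fixed $d\geq1$, nor the base $2$ can be lowered unless quantified Boolean circuits can be evaluated exponentially faster than by exhaustive search. Finally, the top-down version of the logic is \NP-complete, and every logic that follows the two versions wherever they agree is \NP-hard.
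\end{abstract}

\section{Introduction}
\label{sec:intro}

Normative systems usually say what should happen after one of their own norms has been broken. The obligations that arise in this way are called contrary-to-duty (CTD) obligations. Prakken and Sergot \cite{PS96} observed that they combine badly with the obligations they repair, and named the phenomenon Pragmatic Oddity.

\begin{example}\label{ex:dog}
Dogs are forbidden, whoever keeps one must put up a warning sign, and a dog is being kept. Both $\OBL\neg\mathit{dog}$ and $\OBL\mathit{sign}$ are in force. Aggregating them gives $\OBL(\neg\mathit{dog}\wedge\mathit{sign})$, although the sign is required only because of the dog.
\end{example}

Parent and van der Torre \cite{PvdT17} propose to aggregate obligations only when none of them rests on the violation of another. Governatori and Rotolo \cite{GR19} brought this idea into Defeasible Deontic Logic \cite{GORS13} through a condition on the order of the lines in a derivation. To remove the dependence on that order, Governatori, Colombo Tosatto and Rotolo \cite{GCR22} gave a bottom-up characterisation. It accepts $\OBL(a\wedge b)$ when both obligations are provable, $\OBL b$ is still provable in the \emph{reduct} obtained by deleting the violation $\neg a$, and symmetrically for $\OBL a$.

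Computational feasibility is one of the principles on which that logic is built. The concluding result of \cite{GCR22} is that the extension of a theory, restricted to the conjunctive obligations occurring in it, can be computed in polynomial time. The design of an optimal algorithm is left open. The argument counts one reduct for each conjunct, and charges each reduct the linear cost of a theory without conjunctive obligations. However, as \cite{GCR22} notes when defining the extension, the evaluation of a reduct may call for further reducts. These are missing from the count, and they change the complexity of the problem.

Let $N$ be the size of a theory and $K$ the total number of conjuncts in its conjunctive obligations. Its \emph{depth} measures how far these obligations depend on one another. Its \emph{width} measures how many of the violations that they delete matter at a single point. The contribution of this paper is as follows.
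\begin{itemize}
\item Provability is \PS-complete over the theories whose extension is well defined. It is hard even for acyclic theories with binary conjunctions and no conflicting rules (Theorem~\ref{thm:pspace}). Thus the polynomial bound of \cite{GCR22} fails unless $\PT=\PS$.
\item The extension of a theory of finite depth $d$ can be computed in time $O(N^{d+1})$ (Theorem~\ref{thm:depth}). If the width is $w$, it can also be computed in time $O((K+(w+1)2^w)N)$, however large $d$ is (Theorem~\ref{thm:width}).
\item The exponent $d+1$, for each fixed $d\geq1$, and the base $2$ are optimal, unless quantified Boolean circuits can be evaluated exponentially faster than by exhaustive search (Theorem~\ref{thm:optimal}).
\item Unless circuit satisfiability has subexponential algorithms, a restriction on the partial order in which conjunctive obligations nest gives polynomial time exactly when it bounds the depth (Theorem~\ref{thm:orders}).
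\item Top-down derivability is \NP-complete. Every logic that follows the top-down and bottom-up versions wherever they agree is \NP-hard (Theorem~\ref{thm:topdown}).
\end{itemize}

Several of our techniques have a history. Nested hypothetical reasoning is a known source of \PS-hardness: see Statman \cite{Sta79} for intuitionistic implication, Bonner \cite{Bon90} for Datalog with hypothetical updates, and Eiter and Gottlob \cite{EG96} for nested counterfactuals. Our encoding of quantifiers is in that tradition, although the only hypothetical device available here is the independence test built into a conjunction. Splitting the variables into blocks and listing the assignments of each block is the method of \cite{Wil05,PW10}. Coding the blocks economically, to obtain the right base of an exponential, follows \cite{LMS18}. Our algorithms build on linear-time propagation for Horn clauses and Defeasible Logic \cite{DG84,Mah01,GORS13}. We know of no earlier correction of the bound in \cite{GCR22}.

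Section~\ref{sec:overview} recalls the logic informally. Section~\ref{sec:logic} defines it, together with depth and width, and Section~\ref{sec:scenarios} illustrates the effects of nesting. Section~\ref{sec:algorithms} presents the two algorithms, Section~\ref{sec:complexity} proves the completeness and optimality results, and Section~\ref{sec:summary} concludes.

\section{A Short Overview of Defeasible Deontic Logic}
\label{sec:overview}

A theory consists of facts, rules and a superiority relation between rules. \emph{Constitutive} rules establish what is the case, and \emph{prescriptive} rules establish what is obligatory. A \emph{defeasible} rule can support a conclusion, whereas a \emph{defeater} can only oppose the contrary one. A conclusion is proved when an applicable defeasible rule supports it, and each rule for the opposite is either discarded or beaten by a stronger applicable rule. Refutation is constructive too, so in the presence of loops a statement may be neither proved nor refuted.

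The head of a prescriptive rule may be a chain $q_1\otimes\dots\otimes q_k$. Such a rule supports $\OBL q_j$ when all the earlier elements are obligatory and violated. The norms of Example~\ref{ex:dog} become the single rule $\To_\OBL\neg\mathit{dog}\otimes\mathit{sign}$. After the fact $\mathit{dog}$ is deleted, $\OBL\mathit{sign}$ is no longer provable, and so the odd conjunction is rejected. Conjunctive obligations may also be premises of rules. This is the feature that makes independence tests nest.

\section{The Logic and Its Parameters}
\label{sec:logic}

We use the language of \cite{GCR22}. A \emph{literal} is an atom or a negated atom, and $\non q$ is the complement of the literal $q$. A \emph{conjunctive obligation}, or \emph{conjunction} for short, has the form $c=\OBL(c_1\wedge\dots\wedge c_m)$, where the $c_i$ are literals.

\begin{definition}
A \emph{rule} $r$ has a finite set $A(r)$ of premises, each of which is a literal $q$, a formula $\OBL q$ or $\neg\OBL q$, or a conjunction. It has a mode, constitutive ($\CON$) or prescriptive ($\OBL$), and it is either defeasible or a defeater. Its head is a literal or, for a defeasible prescriptive rule, a chain $q_1\otimes\dots\otimes q_k$ of literals. A \emph{theory} $D=(F,R,>)$ consists of a finite set $F$ of literals, a finite set $R$ of rules and a binary relation $>$ on $R$.
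\end{definition}

Defeasible rules of the two modes are written with $\To$ and $\To_\OBL$. The set of rules with $q$ in their head is $R[q]$. We write $R^X[q]$ for those of mode $X$, and $R^X_{\To}[q]$ for the defeasible ones among these.

The \emph{size} $N$ of $D$ is the number of symbols in $F$ and $R$ plus, for each pair $t>s$, the lengths of the heads of $t$ and $s$. For chains of bounded length this is the usual size up to a constant factor, and it is never more than quadratic in the usual size. The total number of conjuncts in the distinct conjunctions occurring in $D$ is $K$, so $K<N$. Running times refer to a random access machine.

\begin{definition}
For a set $S$ of literals, the \emph{reduct} $D_S$ has the facts $F_S=F\setminus S$, the rules $R_S=R\setminus\bigcup_{l\in S}R[l]$, and the restriction of $>$ to $R_S$.\footnote{Some examples in \cite{GCR22} delete only constitutive rules. All our statements and proofs apply to that variant as well.}
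\end{definition}

Clearly $(D_S)_L=D_{S\cup L}$. A \emph{test} is a pair $(c,i)$, where $c$ is a conjunction occurring in $D$ and $c_i$ is one of its conjuncts. The test deletes the set
\[
L_{c,i}=\{\non c_j : c_j\neq c_i\}.
\]

It is convenient to write the bottom-up construction as a system of Boolean equations. The \emph{items} of $D$ are the expressions $q$ and $\OBL q$, for $q$ a literal over the atoms of $D$, and the conjunctions occurring in $D$. The \emph{positions} are the pairs $(r,j)$, where $j$ is an index in the head of the rule $r$. Items and positions together are the \emph{nodes}.

Each node $x$ has two variables, $x^+$ and $x^-$. They mean \emph{proved} and \emph{refuted} for an item, and \emph{applicable} and \emph{discarded} for a position. We put $(\neg\OBL q)^\pm=(\OBL q)^\mp$, and write $[\,\cdot\,]$ for the truth value of a condition.

\begin{definition}\label{def:equations}
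Let $S$ be a set of literals, and let $\beta$ assign a truth value $\beta_{c,i}$ to every test. For a rule $r$ with head $q_1\otimes\dots\otimes q_k$, the positive equations are
\[
(r,1)^+=[r\in R_S]\wedge\bigwedge_{a\in A(r)}a^+,
\qquad
(r,j+1)^+=(r,j)^+\wedge(\OBL q_j)^+\wedge(\non q_j)^+ .
\]
Abbreviate $r_q^+=\bigvee_{j:q_j=q}(r,j)^+$, $r_q^-=\bigwedge_{j:q_j=q}(r,j)^-$, and
\[
W^X(q)=\Bigl(\bigvee_{r\in R^X_{\To}[q]}r_q^+\Bigr)\wedge
\bigwedge_{s\in R^X[\non q]}\Bigl(s_{\non q}^-\vee\bigvee_{t\in R^X[q],\;t>s}t_q^+\Bigr).
\]
The positive equations of the items are
\begin{gather*}
q^+=[q\in F_S]\vee\bigl([\non q\notin F_S]\wedge W^\CON(q)\bigr),
\qquad (\OBL q)^+=W^\OBL(q),\\
c^+=\bigwedge_i\bigl((\OBL c_i)^+\wedge\beta_{c,i}\bigr).
\end{gather*}
The equation for $x^-$ is the dual of that for $x^+$: exchange $\wedge$ with $\vee$ and $+$ with $-$, and negate the bracketed conditions and the values $\beta_{c,i}$. The system is monotone in its variables, and $\mu(S,\beta)$ denotes its least solution.
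\end{definition}

A deleted rule is discarded from the outset, which has the same effect as omitting it. Iterating the equations gives the stages of the construction in \cite{GCR22}.\footnote{We read the clauses of that construction as the proof conditions and examples of \cite{GCR22} require: a fact is not refuted, a supporting rule is defeasible and has the mode of its conclusion, and a rule can apply at the last index of its head.} There, the outcome of a test is taken from the completed extension of the reduct. That is, the \emph{extension} $E_S$ of $D_S$ is $\mu(S,\beta)$, where
\begin{equation}\label{eq:test}
\beta_{c,i}=[\,\OBL c_i\text{ is proved in }E_{S\cup L_{c,i}}\,]
\qquad\text{for every test }(c,i).
\end{equation}
If $D_{S\cup L_{c,i}}$ is smaller than $D_S$, this is a definition by recursion. Otherwise the two theories are equal, $E_{S\cup L_{c,i}}$ is $E_S$ itself, and \eqref{eq:test} is a constraint on $\beta$.

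\begin{definition}
The theory $D$ is \emph{determinate} if, taking its reducts in order of increasing size, exactly one $\beta$ satisfies \eqref{eq:test} for each of them. Its \emph{extension} is then $E_\emptyset$. \emph{Provability} is the problem of deciding, given $D$ and $q$, whether $\OBL q$ is proved in $E_\emptyset$.
\end{definition}

On the items, $E_\emptyset$ is what \cite{GCR22} calls the conjunctive extension. To query a conjunction that does not occur in $D$, one makes it the premise of a new rule with a fresh head.

We also need the top-down version of the logic \cite{GR19,GCR22}. A \emph{derivation} is a sequence of tagged items $+x$ and $-x$, built as follows.
\begin{itemize}
\item A line $\pm q$ or $\pm\OBL q$ may be appended when the right-hand side of its equation, with $S=\emptyset$, is true. Here an item variable is true if the tagged item is on an earlier line, and position variables are evaluated from the item variables.
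\item A line $+c$ may be appended when, for every $i$, some earlier line is $+\OBL c_i$ and no such line is preceded by a line $+l$ with $l\in L_{c,i}$.
\item A line $-c$ may be appended when, for some $i$, an earlier line is $-\OBL c_i$, or an earlier line $+\OBL c_i$ is preceded by a line $+l$ with $l\in L_{c,i}$.
\end{itemize}

We can now introduce the two parameters. The \emph{dependency graph} of $D$ has an edge from a node $x$ to a node $y$ when a variable of $y$ occurs in an equation for $x$, with abbreviations expanded. It does not depend on $S$ or $\beta$. The successors of a conjunction $c$ are the items $\OBL c_i$.

\begin{definition}
The \emph{depth} of $D$ is the supremum of the number of occurrences of conjunctions on a walk in the dependency graph. If the depth is finite, the \emph{nesting order} of $D$ is the strict partial order on its conjunctions in which $c\succ c'$ iff there is a nonempty walk from $c$ to $c'$.
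\end{definition}

The depth is finite exactly when no conjunction lies on a cycle; other cycles are allowed. It is then the number of elements in a longest chain of the nesting order.

A literal $l$ \emph{touches} the position $(r,1)$ of every $r\in R[l]$. If $l\in F$, it also touches the items $l$ and $\non l$. The bracketed conditions in the equations of a node depend only on which of the literals touching that node belong to $S$.

\begin{definition}
For a node $x$, let $\up(x)$ be the set of complements of the conjuncts of those conjunctions that have a nonempty walk to $x$. Let $\down(x)$ be the set of literals that touch $x$ or a node reachable from $x$. Put $\live(x)=\up(x)\cap\down(x)$. The \emph{width} of $D$ is $\max_x|\live(x)|$.
\end{definition}

Thus a violation is live at $x$ if a test above $x$ can delete it and the deletion alters an equation at or below $x$.

\section{Examples of Nesting Scenarios}
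\label{sec:scenarios}

\paragraph{Accumulating Deletions}
Take the facts $\neg a$ and $\neg b$ and the rules
\begin{gather*}
\To_\OBL a\qquad \To_\OBL b\qquad \neg a\To_\OBL g\qquad \neg b\To_\OBL g\\
\OBL(a\wedge g)\To_\OBL g'\qquad \OBL(b\wedge g')\To e .
\end{gather*}
The obligation $\OBL g$ survives the deletion of either fact, so $\OBL(a\wedge g)$ and $\OBL g'$ are proved. To decide $\OBL(b\wedge g')$ we must reconsider $\OBL(a\wedge g)$ in $D_{\{\neg b\}}$. This leads to $D_{\{\neg a,\neg b\}}$, where $\OBL g$ fails. Hence $\OBL(b\wedge g')$ is refuted. The decisive reduct does not come from any single test, and the inner conjunction cannot be treated as a new literal whose value is computed once. The theory has depth two and width two.

\paragraph{Deep but Harmless Nesting}
Take the rule $\To_\OBL g_n$ and, for $1\leq i\leq n$, the fact $\neg p_i$ and the rules
\[
\To_\OBL p_i\qquad\qquad \OBL(p_i\wedge g_i)\To_\OBL g_{i-1}.
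\]
The value of $\OBL g_{i-1}$ in $E_S$ refers to $\OBL g_i$ both in $E_S$ and in $E_{S\cup\{\neg p_i\}}$. Unfolding the definition of $\OBL g_0$ therefore reaches $2^n$ different reducts, although the theory has size $O(n)$. Yet no rule uses any of the facts. The depth is $n$ but the width is zero.

\paragraph{A Self-defeating Conjunction}
Take no facts and the rules
\[
\To_\OBL a\qquad\qquad \To_\OBL b\qquad\qquad \OBL(a\wedge b)\To_\OBL\neg a .
\]
Let $c=\OBL(a\wedge b)$. The test for $b$ succeeds. The test for $a$ refers to $D_{\{\neg b\}}=D$; call its value $\beta_a$. The relevant equations are
\[
(\OBL a)^+=c^-,\quad (\OBL a)^-=c^+,\quad c^+=(\OBL a)^+\wedge\beta_a,\quad c^-=(\OBL a)^-\vee\neg\beta_a .
\]
If $\beta_a$ is true, all four variables are false in the least solution. If $\beta_a$ is false, $\OBL a$ is proved. Both cases contradict \eqref{eq:test}, so this theory has no extension. This is why we single out the determinate theories.

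\section{Computing the Extension Bottom-up}
\label{sec:algorithms}

Once the outcomes of the tests are known, the remaining work is linear and can be done piece by piece.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item The equations can be written in time $O(N)$ as monotone circuits, one for each variable, of total size $O(N)$.
\item Let $Z$ be a set of nodes. On $Z$, the solution $\mu(S,\beta)$ is the least solution of the equations of $Z$ in which all variables outside $Z$ have their values from $\mu(S,\beta)$. Given those values and the constants in the equations, it can be computed in time linear in the size of the circuits for $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Inside the circuit of an item, use one gate for each abbreviation $r_q^\pm$. Each position feeds the circuits of at most two items. A pair $t>s$ contributes a constant number of wires for each literal $q$ in the head of $t$ such that $\non q$ is in the head of $s$. These literals are found by scanning the two heads, whose lengths are counted in $N$. The equations of positions and conjunctions have total size $O(N)$.

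(2) Let $T$ be the monotone operator given by the right-hand sides, let $\mu=\mu(S,\beta)$, and let $\nu$ be the least solution of the restricted system. The restriction of $\mu$ to $Z$ solves that system, so $\nu\leq\mu$ on $Z$. Let $\mu'$ equal $\nu$ on $Z$ and $\mu$ elsewhere. Then $T(\mu')=\mu'$ on $Z$, and $T(\mu')\leq T(\mu)=\mu'$ elsewhere. The least fixpoint lies below every such $\mu'$, so $\mu=\mu'$.

To compute $\nu$, propagate the value true through the gates, keeping for each $\wedge$-gate the number of inputs that are still false \cite{DG84}. Each wire is used at most once. \qed
\end{proof}

Suppose that $D$ has finite depth $d$. The \emph{level} $\lambda(x)$ of a node is the greatest number of conjunctions on a walk starting at $x$, counting $x$ itself. Let $V_h$ be the set of nodes of level at most $h$. No edge leaves $V_h$, and $\OBL c_i\in V_{\lambda(c)-1}$ for every test $(c,i)$. The levels are obtained in linear time from the strongly connected components of the graph.

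\begin{proposition}\label{prop:determinate}
Every theory of finite depth is determinate.
\end{proposition}
\begin{proof}
Fix $S$, and assume that the extensions of all reducts smaller than $D_S$ are defined. By Lemma~\ref{lem:local}, the values of $\mu(S,\beta)$ on $V_{h-1}$ depend only on those $\beta_{c,i}$ with $\lambda(c)<h$. If $\lambda(c)=h$, the right-hand side of \eqref{eq:test} is either a value in a smaller reduct or a value of $\mu(S,\beta)$ on $V_{h-1}$. Hence \eqref{eq:test} prescribes the tests of each level as a function of those of lower levels. It therefore has exactly one solution. \qed
\end{proof}

The first algorithm evaluates, in each reduct, only the levels that the calling test can see. The level decreases with every call, so the algorithm terminates even when a test deletes nothing.

\begin{algorithm}
\caption{\textsc{Eval}$(S,h)$, which returns the restriction of $E_S$ to $V_h$}
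\label{alg:eval}
\begin{algorithmic}[1]
\ForAll{tests $(c,i)$ with $\lambda(c)\leq h$}
  \State $\beta_{c,i}\gets$ the value of $(\OBL c_i)^+$ in \textsc{Eval}$(S\cup L_{c,i},\,\lambda(c)-1)$
\EndFor
\State \Return the least solution of the equations of $V_h$ for $S$ and $\beta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:depth}
Let $D$ have finite depth $d$, and let $K_h$ be the number of tests $(c,i)$ with $\lambda(c)=h$. The extension of $D$ can be computed in space $O((d+1)N)$ and time
\[
O\Bigl(N\prod_{h=1}^d(1+K_h)\Bigr).
\]
In particular, the time is $O(N^{d+1})$, with a constant independent of $d$.
\end{theorem}
\begin{proof}
We show by induction on $h$ that \textsc{Eval}$(S,h)$ returns the restriction of $E_S$ to $V_h$. Since $\OBL c_i\in V_{\lambda(c)-1}$, the inductive hypothesis shows that line~2 assigns the value required by \eqref{eq:test}. No edge leaves $V_h$, so the returned values are correct by Lemma~\ref{lem:local}. Thus \textsc{Eval}$(\emptyset,d)$ is the extension.

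Charge to each call the formation of its argument, the evaluation of the bracketed conditions and the final propagation. This is $O(N)$ time and space per call, and at most $d+1$ calls are active at once. Let $t(h)$ be the number of calls generated by \textsc{Eval}$(S,h)$, including itself. Then
\[
t(h)=1+\sum_{j=1}^hK_j\,t(j-1),
\]
so $t(0)=1$ and $t(h)=(1+K_h)\,t(h-1)$. Finally, $1+K_h\leq N$. \qed
\end{proof}

For $d\leq1$ the time is $O((K+1)N)$, so the count of one reduct per conjunct in \cite{GCR22} is valid in that case. The second algorithm applies to deep theories as well. It identifies reducts that a node cannot tell apart.

\begin{lemma}\label{lem:down}
Let $D$ have finite depth. If $S\cap\down(x)=S'\cap\down(x)$, then $x$ has the same values in $E_S$ and $E_{S'}$.
\end{lemma}
\begin{proof}
We use induction on the strongly connected components, starting from the sinks, for all $S$ and $S'$ at once. The set $\down$ is constant on the component $Z$ of $x$, and $\down(y)\subseteq\down(x)$ for every successor $y$ of a node in $Z$. By the inductive hypothesis, the successors outside $Z$ have the same values in $E_S$ and $E_{S'}$.

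If $Z$ contains no conjunction, its equations are the same for $S$ and $S'$, and Lemma~\ref{lem:local} applies. Otherwise $Z=\{c\}$ for a conjunction $c$, since no conjunction lies on a cycle. The sets $S\cup L_{c,i}$ and $S'\cup L_{c,i}$ agree on $\down(\OBL c_i)$. By the inductive hypothesis the tests of $c$ have the same outcomes, and so $c$ has the same values. \qed
\end{proof}

\begin{theorem}\label{thm:width}
The extension of a theory of finite depth and width $w$ can be computed in time $O((K+(w+1)2^w)N)$.
\end{theorem}
\begin{proof}
At most $K$ literals occur in the sets $\up(x)$. For each such literal $l$, search forwards from the conjunctions having $\non l$ as a conjunct, and backwards from the nodes touched by $l$. In time $O(KN)$ this gives sorted lists of the sets $\live(x)$, of the live literals touching each node, and of the sets $L_{c,i}\cap\live(\OBL c_i)$.

For each node $x$ we build a table with the values of $x$ in $E_S$ for all $S\subseteq\live(x)$. By Lemma~\ref{lem:down}, this table also gives the values for every $S\subseteq\up(x)$, since then $S\cap\down(x)=S\cap\live(x)$.

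Process the strongly connected components starting from the sinks. The set $\live$ is constant on a component $Z$; let $S$ be one of its subsets. Every successor $y$ outside $Z$ satisfies $S\subseteq\up(y)$, so its values in $E_S$ are in its table. If $Z=\{c\}$ for a conjunction $c$, then also $S\cup L_{c,i}\subseteq\up(\OBL c_i)$, so the outcomes of the tests are in the tables too. Lemma~\ref{lem:local} now gives the values on $Z$.

With tables stored as binary trees, each look-up and each bracketed condition costs $O(w+1)$. There are at most $2^w$ sets $S$ for each component, and the circuits of all components have total size $O(N)$. The extension consists of the entries for $S=\emptyset$. \qed
\end{proof}

Theories of finite depth can thus be evaluated in quadratic time when the width is bounded, and in polynomial time when it is $O(\log N)$.

\section{Complexity}
\label{sec:complexity}

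Our lower bounds use almost none of the machinery of the logic.

\begin{definition}
A theory is \emph{simple} if
\begin{enumerate}
\item it has no defeaters, no chains of length greater than one, no premises $\neg\OBL q$ and no superiority pairs;
\item all heads and all conjuncts are atoms;
\item every fact is the negation of an atom that heads no constitutive rule; and
\item its dependency graph is acyclic.
\end{enumerate}
\end{definition}

Simple theories contain no conflicting rules, and they are determinate by Proposition~\ref{prop:determinate}. Their tests delete only negated atoms.

\begin{lemma}\label{lem:simple}
Let $D$ be simple, and let $S$ be a set of negated atoms.
\begin{enumerate}
\item A literal is proved in $E_S$ iff it is in $F\setminus S$ or heads a constitutive rule whose premises are all proved. An item $\OBL q$ is proved iff $q$ heads a prescriptive rule whose premises are all proved.
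\item A conjunction $c$ is proved in $E_S$ iff $\OBL c_i$ is proved in $E_{S\cup L_{c,i}}$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
No rule is deleted, no rule has an opposing rule, and no fact opposes a constitutive rule. This gives (1). By definition, $c$ is proved in $E_S$ iff each $\OBL c_i$ is proved both in $E_S$ and in $E_{S\cup L_{c,i}}$. Induction along the acyclic graph, for all pairs $S\subseteq S'$ of sets of negated atoms, now shows that every item proved in $E_{S'}$ is proved in $E_S$. The requirement on $E_S$ is therefore redundant, which gives (2). \qed
\end{proof}

By part (1), rules can simulate a monotone circuit whose inputs are items. Give each gate a fresh atom. Use one constitutive rule for an $\wedge$-gate, one for each input of an $\vee$-gate, a rule without premises for the constant true, and no rule for the constant false. Finally, add a rule leading from the output to $\OBL g$. We say that these rules \emph{compute $\OBL g$} by the circuit.

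A \emph{quantified circuit} is an expression $\Phi=Q_1y_1\cdots Q_ny_n\,\varphi$, where each $Q_j$ is $\exists$ or $\forall$ and $\varphi$ is a Boolean circuit of fan-in two on $y_1,\dots,y_n$. The sizes $|\Phi|$ and $|\varphi|$ include the inputs, so they are at least $n$. Deciding whether $\Phi$ is true is \PS-complete \cite{SM73}. By De Morgan's laws, and at the cost of a constant factor in size, we may take $\varphi$ to be a monotone circuit in the $y_j$ and $\neg y_j$.

Divide the prefix into consecutive blocks $Y_1,\dots,Y_{d+1}$, of which only the last may be empty. Let $B_i$ be the set of truth assignments to $Y_i$. Let $\tau_i$ be the complete binary tree of gates, with leaves indexed by $B_i$, that evaluates the quantifiers of $Y_i$, using $\wedge$ for $\forall$ and $\vee$ for $\exists$.

For $i\leq d$, a \emph{code} assigns to each $a\in B_i$ a set $P_a$ of fresh atoms, such that $P_a\not\subseteq P_b$ whenever $a\neq b$. Different blocks use disjoint sets of atoms. We write $\neg P_a$ for $\{\neg p:p\in P_a\}$, and $P$ for the set of all atoms used by the codes.

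\begin{definition}\label{def:encoding}
Given the blocks and the codes, the theory $D(\Phi)$ consists of
\begin{enumerate}
\item[(a)] the fact $\neg p$ and the rule $\To_\OBL p$, for each $p\in P$;
\item[(b)] the rule $\neg p\To u_a$, for each $i\leq d$, $a\in B_i$ and $p\in P_a$;
\item[(c)] the rule $\{u_a:a\in B_i,\ a(y)\neq e\}\To z_{y,e}$, for each $i\leq d$, $y\in Y_i$ and $e\in\{0,1\}$;
\item[(d)] rules computing $\OBL g_d$ by $\tau_{d+1}$, where the leaf $b\in B_{d+1}$ is a copy of $\varphi$ with $Y_{d+1}$ fixed to $b$, and with $z_{y,1}$ and $z_{y,0}$ in place of the remaining inputs $y$ and $\neg y$;
\item[(e)] for each $i\leq d$, rules computing $\OBL g_{i-1}$ by $\tau_i$, where the leaf $a\in B_i$ is the conjunction
\[
\gamma_a=\OBL\Bigl(g_i\wedge\bigwedge_{p\in P_a}p\Bigr).
\]
\end{enumerate}
\end{definition}

The independence test for $g_i$ in $\gamma_a$ deletes $\neg P_a$. The deletion records the assignment $a$, and the rules (b) and (c) read it back.

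\begin{lemma}\label{lem:encoding}
The theory $D(\Phi)$ is simple. It has depth $d$, width at most $|P|$, and size
\[
O\Bigl(\sum_{i\leq d}\sum_{a\in B_i}(|P_a|+|Y_i|)+2^{|Y_{d+1}|}|\Phi|\Bigr).
\]
Let $0\leq i\leq d$, let $a_j\in B_j$ for $j\leq i$, and put $S=\neg P_{a_1}\cup\dots\cup\neg P_{a_i}$. Then $\OBL g_i$ is proved in $E_S$ iff the quantified circuit obtained from $\Phi$ by fixing its first $i$ blocks to $a_1,\dots,a_i$ is true. In particular, $D(\Phi)$ proves $\OBL g_0$ iff $\Phi$ is true.
\end{lemma}
\begin{proof}
Dependencies lead from $\OBL g_{i-1}$ through $\tau_i$ to the conjunctions of block $i$, and from these to $\OBL g_i$ and the items $\OBL p$. From $\OBL g_d$ they lead through (d), (c) and (b) to the facts. The items for complements of heads either have no incoming edges or are facts without successors. Hence the theory is simple and has depth $d$. The sets $\up(x)$ contain only literals $\neg p$ with $p\in P$ and literals $\neg g_i$. The latter touch nothing, which gives the bound on the width. The size bound is read off the definition.

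We prove the equivalence by downward induction on $i$, using Lemma~\ref{lem:simple}. Let $i=d$. For $a\in B_j$, the atom $u_a$ is proved iff some fact in $\neg P_a$ remains. This means $P_a\not\subseteq P_{a_j}$, which holds iff $a\neq a_j$. Consequently, for $y\in Y_j$, the atom $z_{y,e}$ is proved iff $a_j(y)=e$. The rules (d) then evaluate $\varphi$ under the quantifiers of the last block, as required.

Assume the equivalence for $i\geq1$, and let $S$ correspond to $a_1,\dots,a_{i-1}$. The items $\OBL p$ with $p\in P$ are proved whichever negated atoms are deleted. So, for $a\in B_i$, the conjunction $\gamma_a$ is proved in $E_S$ iff $\OBL g_i$ is proved in $E_{S\cup\neg P_a}$. By the inductive hypothesis, this holds iff $\Phi$ is true with its first $i$ blocks fixed to $a_1,\dots,a_{i-1},a$. The tree $\tau_i$ combines these values according to the quantifiers of $Y_i$, which gives the equivalence for $i-1$. \qed
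\end{proof}

The \emph{singleton code} is $P_a=\{p_a\}$, with distinct atoms $p_a$. With this code every conjunction is binary.

\begin{theorem}\label{thm:pspace}
Provability in determinate theories is \PS-complete. It is \PS-hard for simple theories with binary conjunctions and at most two premises per rule. The same holds for deciding whether a conjunction occurring in the theory is proved.
\end{theorem}
\begin{proof}
To compute $E_S$, first evaluate recursively, one at a time, the tests whose reduct is smaller than $D_S$. Then enumerate the values of the remaining tests, compute $\mu(S,\beta)$ for each choice, and return the solution that satisfies \eqref{eq:test}. Each recursive call removes a fact or a rule and stores polynomially many bits, so the procedure uses polynomial space. Running it for every set $S$ of literals of $D$, and checking that the solution is always unique, also decides in polynomial space whether $D$ is determinate.

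For hardness, take $d=n$, $Y_i=\{y_i\}$ for $i\leq n$, an empty last block and the singleton code. Then $D(\Phi)$ has the required form and size $O(|\Phi|)$, and it can be built in polynomial time. By Lemma~\ref{lem:encoding}, it proves $\OBL g_0$ iff $\Phi$ is true. For the last assertion, add $\To_\OBL v$ and $\OBL(g_0\wedge v)\To v'$, with $v$ and $v'$ fresh. The new conjunction is proved iff $\OBL g_0$ is. \qed
\end{proof}

\begin{corollary}
The conjunctive extension of determinate theories can be computed in polynomial time if and only if $\PT=\PS$.
\end{corollary}

The hardness proof uses only the two clauses of Lemma~\ref{lem:simple}. It therefore applies to any treatment of conflicts, chains or self-reference that preserves those clauses.

We turn to the optimality of the two algorithms. Exhaustive search evaluates a quantified circuit in time $2^n|\Phi|^{O(1)}$. We know of no algorithm that replaces $2^n$ by $2^{(1-\delta)n}$ for a constant $\delta>0$, even for the satisfiability of general circuits; see \cite{Lam24} for the corresponding hypothesis. Refutations of the Exponential Time Hypothesis for CNF formulas were announced in 2026 (see \cite{MIT26}). We do not use that hypothesis, and we state our bounds as reductions from general circuits.

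\begin{theorem}\label{thm:optimal}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item Fix $d\geq1$. If provability in simple theories of depth $d$ with binary conjunctions can be decided in time $O(N^{d+1-\varepsilon})$, then quantified circuits can be evaluated in time $2^{(1-\varepsilon/(d+1))n}|\Phi|^{O(1)}$.
\item If provability in simple theories of width $w$ can be decided, uniformly in $w$, in time $2^{(1-\varepsilon)w}N^{O(1)}$, then quantified circuits can be evaluated in time $2^{(1-\varepsilon)n+o(n)}|\Phi|^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We may assume $n\geq d+1$. Use $d+1$ nonempty blocks of at most $\lceil n/(d+1)\rceil$ variables each, and the singleton code. By Lemma~\ref{lem:encoding}, $D(\Phi)$ has depth $d$ and size $N=O(2^{n/(d+1)}|\Phi|)$. It can be built in time $2^{n/(d+1)}|\Phi|^{O(1)}$. Since $d+1-\varepsilon\geq1$, building it and running the assumed algorithm takes the stated time.

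(2) Use $d=O(\sqrt n)$ nonempty blocks of at most $\lceil\sqrt n\rceil$ variables each, followed by an empty block. For block $i$, let $m_i$ be least such that $\binom{m_i}{\lfloor m_i/2\rfloor}\geq2^{|Y_i|}$. Since $\binom{m}{\lfloor m/2\rfloor}\geq2^m/(m+1)$, we have $m_i=|Y_i|+O(\log n)$. Take $m_i$ fresh atoms, and code the elements of $B_i$ by distinct sets of $\lfloor m_i/2\rfloor$ of these atoms. None of these sets contains another. By Lemma~\ref{lem:encoding},
\[
w\leq\sum_i m_i=n+O(\sqrt n\log n)
\qquad\text{and}\qquad
N=2^{O(\sqrt n)}+O(|\Phi|).
\]
The theory can be built in time $2^{O(\sqrt n)}|\Phi|^{O(1)}$, and the assumed algorithm then runs within the stated bound. \qed
\end{proof}

The theories in part (1) have many conjunctions at each level. One might hope that other shapes of nesting order are easier. If conjunctions may be long, the next result shows that only the length of a longest chain matters.

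\begin{theorem}\label{thm:orders}
\begin{enumerate}
\item Let $\Pi$ be a finite strict partial order whose longest chain has $d\geq1$ elements, and let $0<\varepsilon<1$. If provability in simple theories with nesting order isomorphic to $\Pi$ can be decided in time $O(N^{d+1-\varepsilon})$, then circuit satisfiability can be decided in time $2^{(1-\varepsilon/(d+1))n}|\varphi|^{O(1)}$.
\item Let $\mathcal P$ be a class of finite strict partial orders, and consider the theories of finite depth whose nesting order is isomorphic to a member of $\mathcal P$. If the chains in $\mathcal P$ have bounded length, the extensions of these theories can be computed in polynomial time. If the lengths are unbounded and provability in these theories can be decided in polynomial time, then for every $\delta>0$ circuit satisfiability can be decided in time $2^{\delta n}|\varphi|^{O(1)}$.
\end{enumerate}
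\end{theorem}
\begin{proof}
Fix $\Pi$. By negating the circuit, it suffices to decide whether a circuit $\varphi$ with $n\geq d+1$ inputs is true under all assignments. Quantify all its variables universally, and divide them into blocks as in Theorem~\ref{thm:optimal}(1). Keep the rules (d) of Definition~\ref{def:encoding}. For each $i\leq d$, $a\in B_i$ and $y\in Y_i$, take the fact $\neg p_a$ and the rules
\[
\neg p_a\To z_{y,a(y)}\qquad\quad \OBL g_i\To_\OBL p_a\qquad\quad \gamma_i\To_\OBL g_{i-1},
\]
where $\gamma_i=\OBL(\bigwedge_{b\in B_i}p_b)$. This theory is simple.

By Lemma~\ref{lem:simple}, for a set $S$ of negated atoms, $\OBL g_{i-1}$ is proved in $E_S$ iff, for every $a\in B_i$, the item $\OBL g_i$ is proved after the further deletion of $\{\neg p_b:b\in B_i,\ b\neq a\}$. Once $a_1,\dots,a_d$ have been chosen in this way, the remaining facts are $\neg p_{a_1},\dots,\neg p_{a_d}$. Then $z_{y,e}$, for $y\in Y_i$, is proved iff $a_i(y)=e$. So $\OBL g_d$ is proved iff $\varphi(a_1,\dots,a_d,b)$ is true for all $b\in B_{d+1}$. Hence $\OBL g_0$ is proved in $E_\emptyset$ iff $\varphi$ is always true.

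The nesting order so far is $\gamma_1\succ\dots\succ\gamma_d$. Identify it with a longest chain of $\Pi$. Represent each other element of $\Pi$ by a conjunction of two fresh atoms, made the premise of a rule with a fresh head. For every pair $c\succ c'$ of $\Pi$, add the rule $f,c'\To_\OBL c_1$, where $c_1$ is the first conjunct of $c$ and $f$ is a fresh atom that heads no rule. These last rules are never applicable, so the equivalence above is preserved.

No two conjunctions share a conjunct. On a walk from a conjunction $c$, the next conjunction is therefore below $c$ in $\Pi$, and every conjunction below $c$ can be reached. Thus the theory is still simple, and its nesting order is $\Pi$. It has size $O(2^{n/(d+1)}|\varphi|)$ and can be built in time $2^{n/(d+1)}|\varphi|^{O(1)}$, with constants depending on $\Pi$. This proves (1).

The first assertion of (2) follows from Theorem~\ref{thm:depth}. For the second, suppose that provability can be decided in time $O(N^k)$, with $k\geq1$. Given $\delta$, fix $\Pi\in\mathcal P$ whose longest chain has $d\geq\max(1,k/\delta)$ elements, and apply the construction. The total time is $2^{kn/(d+1)}|\varphi|^{O(1)}$. \qed
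\end{proof}

Taking for $\Pi$ a single point, part (1) shows that a truly subquadratic algorithm for theories with just one conjunctive obligation would already give an exponential speed-up for circuit satisfiability.

Finally, one could try to recover tractability by returning to the top-down logic, or by choosing a logic between the two. Neither works unless $\PT=\NP$.

\begin{theorem}\label{thm:topdown}
Deciding whether $+\OBL q$ occurs in some derivation from a given theory is \NP-complete. Moreover, consider any set of pairs $(D,q)$ that, for simple theories $D$ with binary conjunctions, contains $(D,q)$ when $\OBL q$ is both derivable top-down and proved bottom-up, and omits it when $\OBL q$ is neither. Every such set is \NP-hard.
\end{theorem}
\begin{proof}
Given a derivation, keep the first occurrence of each tagged item. For each retained line $-c$ that is justified by the position of a line $+\OBL c_i$, keep that line as well. Every retained line is preceded by the same set of tagged items as before, and removing lines cannot violate the ordering requirement for $+c$. The result is a derivation of length $O(N)$, so the problem is in \NP.

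For both hardness claims, take the theory $D(\Phi)$ from the proof of Theorem~\ref{thm:pspace}, with all quantifiers existential. It proves $\OBL g_0$ bottom-up iff $\varphi$ is satisfiable. It suffices to show the same for top-down derivability.

Suppose that $a_1,\dots,a_n$ satisfy $\varphi$, and put $S=\{\neg p_{a_1},\dots,\neg p_{a_n}\}$. Derive the facts outside $S$, the items $\OBL p$ for $p\in P$, and all their consequences under the rules (b)--(d). By Lemmas~\ref{lem:simple} and~\ref{lem:encoding}, these include $\OBL g_n$. Then, for $i=n,\dots,1$, derive $\gamma_{a_i}$, the gate of $\tau_i$, and $\OBL g_{i-1}$. Each conjunction is admissible, because neither $+\neg p_{a_i}$ nor $+\neg g_i$ occurs anywhere in the derivation.

Conversely, suppose that a derivation contains $+\OBL g_0$, and let $k_i$ denote the first line with $+\OBL g_i$. Line $k_{i-1}$ must be preceded by $+\gamma_{a_i}$ for some $a_i\in B_i$. Hence, by induction on $i$, line $k_i$ exists, $k_i<k_{i-1}$, and $+\neg p_{a_i}$ does not occur before line $k_i$. It follows that no member of $S=\{\neg p_{a_1},\dots,\neg p_{a_n}\}$ is derived before line $k_n$. So $\OBL g_n$ follows by the rules (b)--(d) from the facts outside $S$, and it is proved in $E_S$. By Lemma~\ref{lem:encoding}, $a_1,\dots,a_n$ satisfy $\varphi$. \qed
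\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

An independence test evaluates an obligation in a theory from which some violations have been removed. When conjunctive obligations are premises, the removals accumulate, and they can record the values of quantified variables. For this reason the bottom-up logic of \cite{GCR22} is \PS-complete on determinate theories, and the polynomial bound stated there fails unless $\PT=\PS$.

The logic remains feasible on theories of bounded depth, and on theories of finite depth and logarithmic width. Both parameters can be computed in polynomial time before any reasoning starts. The scenarios studied in \cite{GCR22} have depth at most two. For every fixed $d\geq1$, Theorems~\ref{thm:depth} and~\ref{thm:optimal} answer the request of \cite{GCR22} for an optimal algorithm, as far as the exponent is concerned and under the stated assumption on circuits. Some assumption is currently unavoidable, since a proof that the exponent is unbounded as $d$ grows would separate \PT\ from \PS.

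Our two time bounds require finite depth, and we have not treated permissions or strict rules. It also remains to decide what a theory should mean when a conjunctive obligation undermines one of its own conjuncts and no extension exists. Any answer that preserves the behaviour of simple theories will inherit the lower bounds proved here.

\end{document}
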